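# Maximum likelihood and the spread of singularities

Claude

*Autonomous unpublished manuscript*

In this paper we determine the greatest lower bound that a singularity imposes on the generalization error of maximum likelihood estimation. We work under the fundamental conditions of Watanabe [19, Chapter 6]: the model is analytic, its parameter set in $\mathbb R^d$ is compact, and it contains the true distribution. The Bayes generalization error $B_{\rm g}$ and the generalization and training errors $R_{\rm g}$, $R_{\rm t}$ of maximum likelihood then satisfy

$$nE[B_{\rm g}]\to\lambda,\qquad nE[R_{\rm g}]\to C,\qquad nE[R_{\rm t}]\to -C.$$

For a given prior, the learning coefficient $\lambda$ depends only on an ideal $I$ which defines the true parameters. The constant $C$ comes from the maximum of a Gaussian process and depends on its whole covariance. It is often expected to exceed $d/2$ and $\lambda$ [19, 20], but neither inequality holds in all models.

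Firstly, we attach to $I$ a number $\kappa\in\{\frac12,1,\frac32,\ldots\}$, called the spread. It counts the functions needed to control the Kullback–Leibler distance, a one-sided function counting one half.

Secondly, we prove an inequality for an arbitrary closed subset of a sphere. Each of its neighborhoods has measure at least an average of the corresponding measures for great spheres and hemispheres. The weights are determined by how the set meets random linear subspaces.

Thirdly, we prove that the common limit $\Lambda$ in law of $2nR_{\rm g}$ and the likelihood ratio statistic $-2nR_{\rm t}$ satisfies

$$P(\Lambda>\tau)\ge P(\bar\chi^2_\kappa>\tau)\qquad\text{for all }\tau .$$

Here $\bar\chi_\kappa^2$ has the chi-squared law of Wilks when $\kappa$ is an integer, and the half-and-half mixture law of Chernoff otherwise. The bound is optimal for every singularity. Over the models with ideal $I$,

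$$\inf C=\frac{\kappa}{2}.$$

If there are infinitely many true parameters, every larger value of $C$ also occurs.

Lastly, we show that Bayes estimation is at least as good as maximum likelihood in all models with a given ideal and prior if and only if $2\lambda\le\kappa$. This holds under a local sign symmetry and fails for some mixtures. For networks with redundant units, under a linear independence condition, we bound $\kappa$ from below by the topology of configuration spaces.

Historically, the regular and one-sided limit laws are due to Wilks [21] and Chernoff [4]. General limits are given in [6, 14, 19], and tail approximations in [18]. For convex cones, the law is given by the Steiner and Crofton formulas; see [2]. For nonconvex sets, the closest results known to us are Gordon's escape theorem [8] and Gromov's waist theorem [10, 1], which are compared with ours in Remark 3. The ideal $I$ is a version of Lin's fiber ideal [13], and $\kappa$ is a real counterpart of the analytic spread of Northcott and Rees [16].

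## 1 Spread of a statistical model

**Definition 1 (Fundamental conditions)** Let $q(x)$ and $p(x|w)$, $w\in W$, be densities with a common support, which may be discrete. Put

$$f_w(x)=\log\frac{q(x)}{p(x|w)},\qquad K(w)=\int f_w\,q\,dx,\qquad W_\epsilon=\{w\in W;\ K(w)\le\epsilon\}.$$

By a *model* we always mean one that satisfies the following.

(1) The map $w\mapsto f_w$ extends to an $L^6(q)$-valued holomorphic map on a complex neighborhood of $W$. Its envelope $M$ there belongs to $L^6(q)$, and $\int M(x)^2\sup_{w\in W_\epsilon}p(x|w)\,dx<\infty$ for some $\epsilon>0$.

(2) The compact set $W\subset\mathbb R^d$ is defined by finitely many analytic inequalities and is the closure of its interior. The set $W_0$ is nonempty and has no interior point.

(3) The prior density $\varphi$ is a positive smooth function times a nonnegative analytic function.

For the maximum likelihood estimator $\hat w$, let $R_{\rm g}=K(\hat w)$ and $R_{\rm t}=\frac1n\sum_i f_{\hat w}(X_i)$. Let $B_{\rm g}$ be the Kullback–Leibler distance from $q$ to the Bayes predictive distribution at inverse temperature one. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q)$, and $t_+=\max\{t,0\}$. The letter $c$ denotes positive constants.

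**Definition 2 (Directions)** Let $S$ be the set of limits in $L^2(q)$ of $f_w/\sqrt{2K(w)}$ along sequences in $W$ with $0<K(w)\to0$. Let $G$ be the centered Gaussian process with $E[G(v)G(v')]=\langle v,v'\rangle$. We put

$$\Lambda=\Big(\sup_{v\in S}G(v)\Big)_+^2,\qquad C=\tfrac12E[\Lambda].$$

We use the following results of [19].

**Theorem 1 (Watanabe)** *(1) Every sequence in $W$ with $0<K(w)\to0$ has a subsequence along which $f_w/\sqrt{2K(w)}$ converges. The set $S$ is a nonempty compact subset of the unit sphere, and $G$ has a continuous version on it.*

*(2) Both $2nR_{\rm g}$ and $-2nR_{\rm t}$ converge in law to $\Lambda$, and their means converge to $2C<\infty$.*

*(3) $nE[B_{\rm g}]\to\lambda=\sup\{z;\ \int K^{-z}\varphi\,dw<\infty\}$.*

**Remark 1** These are coordinate-free forms of Theorems 6.1–6.3, Main Theorem 6.4(1) with its proof, Theorem 6.8 and Corollary 6.3 of [19]. On each cube $[0,b]^d$ of a resolution, $K=u^{2k}$ and $f=a(\cdot,u)u^k$, where $a$ is analytic and $\|a(\cdot,u)\|^2=2$ if $u^k=0$. The set $S$ consists of the functions $a(\cdot,u)/\sqrt2$ with $u^k=0$.

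**Definition 3 (Ideal and spread)** In the ring of real analytic functions defined near $W$, let $I$ be the ideal generated by the functions

$$w\mapsto\langle f_w,\phi\rangle\qquad(\phi\in L^2(q)).$$

For $h=(h_1,\ldots,h_J)$ write $h'=(h_1,\ldots,h_{J-1})$, with $|h'|=0$ if $J=1$. A map $h$ with components in $I$ is a *reduction of length $J$* if, on some $W_\epsilon$ with $\epsilon>0$,

$$\sqrt K\le c\,|h|. \tag{1}$$

It is also called a reduction of length $J-\frac12$ if, in addition,

$$h_J\ge-c\,|h'| \tag{2}$$

there. The *spread* $\kappa$ is the smallest length of a reduction.

**Lemma 1** *Let $\phi_1,\ldots,\phi_J\in L^2(q)$, and let $S^*$ be the set of $v\in S$ orthogonal to $\phi_1,\ldots,\phi_{J-1}$. If $\langle v,\phi_J\rangle\ne0$ on $S^*$, then $\kappa\le J$. If $\langle v,\phi_J\rangle>0$ on $S^*$, then $\kappa\le J-\frac12$.*

*Proof of Lemma 1* Put $h_i(w)=\langle f_w,\phi_i\rangle$. If (1) fails for all $c$ and $\epsilon$, there is a sequence with $0<K\to0$ and $h/\sqrt K\to0$. Theorem 1(1) gives $v\in S^*$ with $\langle v,\phi_J\rangle=0$. If (2) fails, there are points $w_l$ with $0<K(w_l)\to0$ and $h_J(w_l)<-l|h'(w_l)|$. They give $v\in S^*$ with $\langle v,\phi_J\rangle\le0$. □

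**Remark 2** (1) By Lemma 1 and the compactness of $S$, the spread is finite.

(2) By Theorem 1(1), $\|f_w\|\le c\sqrt K$ near $W_0$. Hence every element of $I$ is $O(\sqrt K)$ there. It follows that two models on $W$ with the same ideal have the same $W_0$ and comparable functions $K$ near it. They therefore have the same $\kappa$ and, for the same prior, the same $\lambda$.

The next lemma lets us replace the coefficients of a reduction by their values at one point.

**Lemma 2** *Let $h$ be a reduction and $w_0\in W_0$. Suppose that $\tilde h=h+o(\sqrt K)$ as $w\to w_0$ in $W$. Then, near $w_0$ in $W$ and with a new constant, $\tilde h$ satisfies (1). It also satisfies (2) if $h$ does.*

*Proof of Lemma 2* Let $c$ be a constant for $h$, and take $\eta>0$ with $4c(1+c)\eta\le1$. Near $w_0$ we have $|h-\tilde h|\le\eta\sqrt K$, so $\sqrt K\le2c|\tilde h|$. Under (2),

$$\tilde h_J\ge-c|\tilde h'|-(1+c)\eta\sqrt K\ge-c|\tilde h'|-\tfrac12\big(|\tilde h'|+|\tilde h_J|\big).$$

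Therefore $\tilde h_J\ge-(2c+1)|\tilde h'|$. □

## 2 Neighborhoods on the sphere

In this section $S$ is an arbitrary nonempty closed subset of the unit sphere of $\mathbb R^N$. We state the inequality, prepare four lemmas, and then prove it.

### 2.1 The neighborhood inequality

**Definition 4 (Index)** Let $L_k=\{x\in\mathbb R^N;\ x_1=\cdots=x_k=0\}$, with $L_0=\mathbb R^N$. Let $J$ be the least $k$ such that $S\cap L_k$ is empty. The coordinate $x_J$ does not vanish on the nonempty set $S\cap L_{J-1}$. The *index* of $S$ is

$$\sigma(S)=\begin{cases}J&\text{if $x_J$ takes both signs on }S\cap L_{J-1},\\ J-\frac12&\text{otherwise.}\end{cases}$$

The index does not decrease when $S$ is enlarged. For $1\le k\le N$, let $\mathbb S_k$ be the unit sphere of $\mathbb R^k\times\{0\}$, and let $\mathbb S_{k-1/2}=\{x\in\mathbb S_k;\ x_k\ge0\}$. These sets are nested:

$$\mathbb S_{1/2}\subset\mathbb S_1\subset\mathbb S_{3/2}\subset\cdots\subset\mathbb S_N.$$

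Put $\mu_S(x)=\max_{v\in S}x\cdot v$. On the sphere, $\{\mu_S>\cos r\}$ is the open $r$-neighborhood of $S$ for $0<r\le\pi$. For a standard normal vector $g$, define $\bar\chi_s=\mu_{\mathbb S_s}(g)_+$. Explicitly,

$$\bar\chi_k^2=g_1^2+\cdots+g_k^2,\qquad\bar\chi^2_{k-1/2}=g_1^2+\cdots+g_{k-1}^2+(g_k)_+^2 .$$

In both cases $E[\bar\chi_s^2]=s$.

**Main Theorem 1 (Neighborhood inequality)** *Let $U$ be uniform on the unit sphere, and let $O$ be a Haar distributed orthogonal matrix independent of $U$ and $g$. Put $\sigma=\sigma(OS)$. Then, for every real $\tau$,*

$$P\big(\mu_S(U)>\tau\big)\ge P\big(\mu_{\mathbb S_\sigma}(U)>\tau\big), \tag{3}$$

$$P\big(\mu_S(g)_+>\tau\big)\ge P(\bar\chi_\sigma>\tau). \tag{4}$$

**Corollary 1** *If $S$ meets every linear subspace of codimension $k-1$, then each $r$-neighborhood of $S$ has measure at least that of the $r$-neighborhood of $\mathbb S_{k-1/2}$. If also $S=-S$, the same holds with $\mathbb S_k$.*

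*Proof of Corollary 1* For every $O$ we have $\sigma(OS)\ge k-\frac12$. For a symmetric set the index is an integer. □

**Remark 3** (1) If $S$ generates a convex cone, then (3) is an equality for $\tau\ge0$, by the conic Crofton formula and the spherical Steiner formula [2]. Thus one direction of this classical identity holds without convexity.

(2) Under the hypothesis of Corollary 1, Gordon's theorem [8] gives $E[\mu_S(g)]\ge E[\bar\chi_{k-1}]$. This would give the bound $2C\ge\kappa$ up to an additive constant. Main Theorem 1 removes that loss and compares the whole distributions.

(3) By the Borsuk–Ulam theorem, the zero set of an odd continuous map $\mathbb S_N\to\mathbb R^{N-k}$ satisfies the symmetric hypothesis of Corollary 1. We recover the version of Gromov's waist theorem for odd maps [10, 1]. Corollary 1 itself has no topological hypothesis. Klartag [11] used a different stochastic method for neighborhoods of complex analytic sets.

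(4) Our proof deforms $S$ by Brownian motion on the general linear group [15]. The resulting correlation process also occurs in [12], and the sign argument in Lemma 4 follows Slepian [17]. For convex cones, invariance in mean under Gaussian linear maps is proved in [9].

### 2.2 Basic lemmas

Let $B_t$ be an $N\times N$ matrix of independent standard Brownian motions, independent of $U$, $O$ and $g$. Let $A_t$ solve the Itô equation

$$dA_t=dB_t\,A_t,\qquad A_0=\mathrm{Id}.$$

The matrix $A_t$ is almost surely invertible. For invertible $A$, write $A[S]=\{Av/|Av|;\ v\in S\}$.

**Lemma 3** *For unit vectors $v_1,\ldots,v_l$, put*

$$u_i(t)=\frac{A_tv_i}{|A_tv_i|},\qquad\rho_{ij}=u_i\cdot u_j,\qquad Y_i=U\cdot u_i .$$

*Then every function $F$ of class $C^2$ on $\mathbb R^l$ satisfies*

$$E[F(Y(T))]-E[F(Y(0))]=\frac12\int_0^TE\Big[\sum_{i,j}(Y_i-\rho_{ij}Y_j)(Y_j-\rho_{ij}Y_i)\,\partial_i\partial_jF(Y)\Big]dt. \tag{5}$$

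*Proof of Lemma 3* The Gram matrix $\Gamma_{ij}=A_tv_i\cdot A_tv_j$ satisfies

$$\begin{aligned}d\Gamma_{ij}&=(A_tv_i)^{\top}(dB+dB^{\top})A_tv_j+N\Gamma_{ij}\,dt,\\ d[\Gamma_{ij},\Gamma_{km}]&=2(\Gamma_{ik}\Gamma_{jm}+\Gamma_{im}\Gamma_{jk})\,dt.\end{aligned} \tag{6}$$

Put $dM_{ij}=u_i^{\top}(dB+dB^{\top})u_j$. The covariations of these martingales are given by the second line of (6), with $\rho$ in place of $\Gamma$.

Apply Itô's formula to $\rho_{ij}=\Gamma_{ij}\Gamma_{ii}^{-1/2}\Gamma_{jj}^{-1/2}$. The drift $N\Gamma$ cancels by homogeneity. The second order terms are $-4\rho_{ij}+3\rho_{ij}+\rho_{ij}^3$. Hence

$$d\rho_{ij}=dM_{ij}-\tfrac12\rho_{ij}(dM_{ii}+dM_{jj})+(\rho_{ij}^3-\rho_{ij})\,dt .$$

Fix $z\in\mathbb R^l$, and let $y_i=\sum_j\rho_{ij}z_j$ and $Q=\sum_iz_iy_i$. Then

$$\begin{aligned}dQ&=\sum_{i,j}z_iz_j\,dM_{ij}-\sum_iz_iy_i\,dM_{ii}+\Big(\sum_{i,j}\rho_{ij}^3z_iz_j-Q\Big)dt,\\ d[Q]&=4\Big(Q^2-2\sum_iz_iy_i^3+\sum_{i,j}\rho_{ij}^2z_iz_jy_iy_j\Big)dt .\end{aligned}$$

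All coefficients are bounded. Thus $e^{Q/2}-\frac12\int e^{Q/2}\Delta\,dt$ is a martingale, where

$$\Delta=Q^2-Q-2\sum_iz_iy_i^3+\sum_{i,j}\rho_{ij}^2z_iz_jy_iy_j+\sum_{i,j}\rho_{ij}^3z_iz_j .$$

Now let $X_i=g\cdot u_i$, and let $E_g$ denote expectation over $g$. We have

$$E_g[e^{z\cdot X}]=e^{Q/2},\qquad E_g[X_iX_je^{z\cdot X}]=(\rho_{ij}+y_iy_j)e^{Q/2}.$$

Consequently,

$$\begin{aligned}&E_g\Big[\sum_{i,j}(X_i-\rho_{ij}X_j)(X_j-\rho_{ij}X_i)z_iz_je^{z\cdot X}\Big]\\&\quad=e^{Q/2}\sum_{i,j}z_iz_j\big\{(1+\rho_{ij}^2)(\rho_{ij}+y_iy_j)-\rho_{ij}(2+y_i^2+y_j^2)\big\}=e^{Q/2}\Delta .\end{aligned}$$

This proves (5), with $X$ in place of $Y$, for $F(x)=e^{z\cdot x}$. Comparing Taylor coefficients in $z$ proves it for all polynomials.

Write $g=|g|U$ with independent factors, so that $X=|g|Y$. If $F$ is a homogeneous polynomial of degree $k$, both sides are homogeneous of degree $k$ in $X$. Division by $E[|g|^k]$ gives (5) for $Y$. Finally, $Y\in[-1,1]^l$, and on this cube polynomials approximate $F$ together with its first two derivatives. □

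**Lemma 4** *For all $T\ge0$ and all real $\tau$,*

$$P\big(\mu_S(U)>\tau\big)\ge P\big(\mu_{A_T[S]}(U)>\tau\big).$$

*Proof of Lemma 4* Take $v_1,\ldots,v_l\in S$. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $|\psi'|\le2$. For $\eta>0$, apply (5) to

$$F(x)=\prod_i\psi\big((x_i-\tau)/\eta\big).$$

The terms with $i=j$ vanish because $\rho_{ii}=1$. For $i\ne j$ we have $0\le\partial_i\partial_jF\le4/\eta^2$, and this derivative vanishes unless both $Y_i$ and $Y_j$ lie in $(\tau,\tau+\eta)$. In that case $Y_iY_j\ge-\eta^2/4$, so

$$(Y_i-\rho_{ij}Y_j)(Y_j-\rho_{ij}Y_i)=(1-\rho_{ij})^2Y_iY_j-\rho_{ij}(Y_i-Y_j)^2\ge-2\eta^2 .$$

Each $Y_i(t)$ has the law of the first coordinate $U_1$. The right side of (5) is therefore at least $-4Tl^2P(\tau<U_1<\tau+\eta)$. Letting $\eta\to0$ gives

$$P\big(\max_iY_i(T)\le\tau\big)\ge P\big(\max_iY_i(0)\le\tau\big).$$

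Let the $v_i$ run through a countable dense subset of $S$, and take complements. □

**Lemma 5** *Let $D_t=\mathrm{diag}(d_1,\ldots,d_N)$ contain the singular values of $A_t$ in decreasing order. Then $A_t^{\top}A_t$ has the law of $O^{\top}D_t^2O$. Moreover, $d_{k+1}/d_k\to0$ almost surely as $t\to\infty$, for each $k<N$.*

*Proof of Lemma 5* Orthogonal conjugation preserves the law of $B$, hence that of $A_t^{\top}A_t$. This gives the first statement.

Let $\Gamma$ be a principal $k\times k$ submatrix of $A_t^{\top}A_t$. By (6) and Itô's formula, $\log\det\Gamma$ is a Brownian motion with variance parameter $4k$ and drift $kN-k(k+1)$. The sum of all these minors lies between $(d_1\cdots d_k)^2$ and $\binom Nk(d_1\cdots d_k)^2$. Hence

$$t^{-1}\log(d_1\cdots d_k)^2\to k(N-k-1).$$

Taking differences gives $t^{-1}\log d_k^2\to N-2k$. □

**Lemma 6** *Let $S$ be a finite union of closed caps, each smaller than a hemisphere. For almost every $O$ there is a set $\mathbb S$, congruent to $\mathbb S_{\sigma(OS)}$, with the following property. Along any sequence of positive diagonal matrices $D$ with $d_{k+1}/d_k\to0$ for all $k<N$,*

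$$\liminf\mu_{D[OS]}(x)\ge\mu_{\mathbb S}(x)\qquad(x\in\mathbb R^N).$$

*Proof of Lemma 6* Let $V$ be the cone generated by $OS$, and let $\pi_k$ be the projection onto the first $k$ coordinates. The set $\pi_kV$ is a finite union of convex cones. Its boundary in $\mathbb R^k$ is thus a cone of Lebesgue measure zero.

The law of $O$ is unchanged by an independent Haar orthogonal transformation of the first $k$ coordinates. By Fubini's theorem, almost surely neither of the coordinate vectors $\pm e_k$ lies on the boundary of $\pi_kV$, for any $k$. Fix such an $O$.

Let $J=\lceil\sigma(OS)\rceil$. Since $OS$ is compact and misses $L_J$, we have $|x|\le c|\pi_Jx|$ on $V$. Let $\varepsilon$ be a sign taken by $x_J$ on $OS\cap L_{J-1}$. Then $\varepsilon e_J$ belongs to $\pi_JV$, and so it is an interior point.

Let $z\in\mathbb R^J$ be a unit vector with $\varepsilon z_J>0$. The direction of $(z_1/d_1,\ldots,z_J/d_J)$ tends to $\varepsilon e_J$. Eventually this vector equals $\pi_Jx$ for some $x\in V$. The first $J$ coordinates of $Dx$ then form $z$. The remaining coordinates, if any, have norm at most

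$$d_{J+1}|x|\le c\,d_{J+1}/d_J\to0.$$

Thus $(z,0)$ is a limit of points of $D[OS]$. Take for $\mathbb S$ the closure of the set of all these points. It is $\mathbb S_J$ if both signs occur, and one of its hemispheres otherwise. □

### 2.3 Proof of the inequality

*Proof of Main Theorem 1* First let $S$ be as in Lemma 6. The law of $\mu_{A[S]}(U)$ depends on $A$ only through $A^{\top}A$. By Lemmas 4 and 5,

$$P\big(\mu_S(U)>\tau\big)\ge P\big(\mu_{D_t[OS]}(U)>\tau\big).$$

Let $t\to\infty$. Lemmas 5 and 6 and Fatou's lemma give (3).

For general $S$, cover it by finitely many closed caps of small radius $\eta$ centered in $S$, and let $S^\eta$ be their union. Then $\mu_{S^\eta}(U)\le\mu_S(U)+\eta$ and $\sigma(OS^\eta)\ge\sigma(OS)$. Hence

$$P\big(\mu_S(U)>\tau\big)\ge P\big(\mu_{S^\eta}(U)>\tau+\eta\big)\ge P\big(\mu_{\mathbb S_\sigma}(U)>\tau+\eta\big).$$

Letting $\eta\to0$ proves (3). Conditioning on $|g|$ gives (4). □

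## 3 Maximum likelihood estimation

We return to a statistical model and its set of directions $S$.

**Main Theorem 2 (Least error at a singularity)** *Assume the fundamental conditions. Let $I$ be the ideal of the model and $\kappa$ its spread.*

*(1) For all real $\tau$, $P(\Lambda>\tau)\ge P(\bar\chi_\kappa^2>\tau)$. In particular,*

$$\lim_{n\to\infty}nE[R_{\rm g}]=-\lim_{n\to\infty}nE[R_{\rm t}]\ge\frac\kappa2 .$$

*(2) There is a sequence of models on $W$, all with ideal $I$, along which $\Lambda$ converges in law to $\bar\chi_\kappa^2$ and $C\to\kappa/2$.*

*(3) If $W_0$ is infinite, every number greater than $\kappa/2$ is the constant $C$ of some model on $W$ with ideal $I$.*

*Proof of Main Theorem 2* (1) Fix $0<\eta<1$. By compactness, there is an orthogonal projection $\Pi$ of finite rank $N$ such that $\|v-\Pi v\|\le\eta$ on $S$. Identify its range with $\mathbb R^N$, and put

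$$S_\Pi=\{\Pi v/\|\Pi v\|;\ v\in S\}.$$

For any orthogonal matrix $O$, apply Lemma 1 to its first $J=\lceil\sigma(OS_\Pi)\rceil$ rows, changing the sign of the last one if necessary. We obtain $\sigma(OS_\Pi)\ge\kappa$.

The restriction of $G$ to the range of $\Pi$ is represented by a standard normal vector $g$. By (4), $\mu_{S_\Pi}(g)_+$ is stochastically at least $\bar\chi_\kappa$.

Choose, measurably in $g$, a point $v\in S$ whose image in $S_\Pi$ attains $\mu_{S_\Pi}(g)$. Given $g$, the variable $G(v-\Pi v)$ is centered normal with variance at most $\eta^2$. Moreover,

$$\Lambda^{1/2}\ge(1-\eta)\,\mu_{S_\Pi}(g)_+-|G(v-\Pi v)| .$$

Letting $\eta\to0$ proves the inequality of distributions. The statement on the errors follows from Theorem 1(2).

(2) For a map $H=(H_1,\ldots,H_l)$ with components in $I$, add an independent observation $y\in\mathbb R^l$ which is normal with mean $H(w)$ and identity covariance. Its true mean is zero. The enlarged model has

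$$f^H_w(x,y)=f_w(x)-y\cdot H(w)+\tfrac12|H(w)|^2,\qquad K^H=K+\tfrac12|H|^2 .$$

Its ideal is again $I$. On a smaller complex neighborhood its envelope is at most $M(x)+c(1+|y|)$. The function $\sup_{W_\epsilon}p(x|w)$ is integrable: it is at most $e\,q(x)$ where $M\le1$, and Definition 1(1) applies where $M>1$. Since $H$ is bounded, the enlarged model satisfies the fundamental conditions.

Let $Z_H$ be the compact set of limit points $(v,z)$ of $(f_w,H(w))/\sqrt{2K(w)}$ as $0<K(w)\to0$. The term $|H|^2$ is $O(K)$ and does not affect the directions. Therefore

$$\Lambda_H^{1/2}=\max_{(v,z)\in Z_H}\frac{(G(v)+g\cdot z)_+}{\sqrt{1+|z|^2}}, \tag{7}$$

where $g$ is now a standard normal vector in $\mathbb R^l$ independent of $G$.

Let $h$ be a reduction of length $\kappa$, and let $J=\lceil\kappa\rceil$. For $L\ge1$, take $H_i=L^{J+1-i}h_i$. By (1), $|z|\ge L/(\sqrt2c)$ on $Z_H$. If $\kappa$ is not an integer, (2) also gives $z_J\ge-c|z|/L$. In either case (7) implies

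$$\Lambda_H^{1/2}\le\bar\chi_\kappa+\frac cL\big(|g_J|+\sqrt{2\Lambda}\big). \tag{8}$$

The last term tends to zero in $L^2$ as $L\to\infty$. Part (1), applied to the enlarged model, gives the matching lower bound.

(3) Take distinct points $w_1,\ldots,w_l\in W_0$ and polynomials with $P_i(w_j)=\delta_{ij}$. Put $H=L(P_1h,\ldots,P_lh)$. A sequence tending to $w_i$ with $K>0$ gives a point $(v_i,Lz_i)\in Z_H$. Here $z_i\ne0$ is independent of $L$ and lies in the $i$th block of coordinates.

By (7), $\liminf_{L\to\infty}\Lambda_H^{1/2}$ is at least the positive part of the maximum of $l$ independent standard normal variables. Since $l$ is arbitrary, Fatou's lemma shows that $C$ is unbounded.

Any two maps $H^{(0)}$, $H^{(1)}$ can be joined by $((1-t)H^{(0)},\,tH^{(1)})$, $0\le t\le1$. Expression (7) is continuous in $t$, and its square is at most $\Lambda+|g|^2$. Hence $C$ is continuous in $t$. Together with (2), this gives every value above $\kappa/2$. □

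**Remark 4** (1) The correction from training error to generalization error is at least $\kappa/n+o(1/n)$ in mean. No larger coefficient can be deduced from $W$ and $I$ alone.

(2) A likelihood ratio test that uses a positive quantile of $\bar\chi_\kappa^2$ as its critical value has asymptotic size at least the nominal one.

(3) We do not characterize the models which attain the infimum, and we do not treat noncompact parameter sets.

## 4 Comparison with Bayes estimation

### 4.1 Two-sided singularities

**Definition 5 (Two-sided ideal)** Let $w_0\in W_0$ be an interior point of $W$. The ideal is *two-sided* at $w_0$ if there are analytic coordinates $(a,b)$ centered at $w_0$ in which every $h\in I$ has the form

$$h=\tilde h+o(\sqrt K)\quad(w\to w_0),\qquad\tilde h(-a,b)=-\tilde h(a,b),$$

with $\tilde h$ analytic.

**Remark 5** (1) This holds if the local ideal at $w_0$ has generators that are odd in $a$. One replaces their coefficients by the values at $w_0$.

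(2) It also holds for Gaussian regression with bounded inputs and true function zero, if the analytic regression function $r(x,a,b)$ is odd in $a$ and $W$ has an interior point with $a=0$. Indeed, $f_w=-yr+r^2/2$ and $\|r^2\|\le\|r\|\sup|r|=o(\sqrt K)$. Networks of any depth with a linear output layer have this symmetry.

**Main Theorem 3 (Bayes and maximum likelihood)** *Assume the fundamental conditions, and fix $W$, $I$ and $\varphi$.*

*(1) The inequality $\lambda\le C$ holds in every model with ideal $I$ if and only if $2\lambda\le\kappa$.*

*(2) If $I$ is two-sided at a point where $\varphi>0$, then*

$$2\lambda\le\lfloor\kappa\rfloor\le2C .$$

*Proof of Main Theorem 3* Part (1) follows from Main Theorem 2 and Remark 2(2).

For (2), let $h$ be a reduction of length $\kappa$. By Lemma 2, its odd approximation $\tilde h$ satisfies the same inequalities near $w_0$. If $\kappa$ is not an integer, apply inequality (2) at both $(a,b)$ and $(-a,b)$. This gives $|\tilde h_J|\le c|\tilde h'|$, so the last component can be dropped.

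With $j=\lfloor\kappa\rfloor$, we therefore have an analytic map $\hat h$ into $\mathbb R^j$, odd in $a$, such that

$$\sqrt K\le c|\hat h|\qquad(|a|\le\delta,\ |b|\le\delta).$$

Here $j\ge1$, because $W_0$ has no interior point. We claim that $\{|\hat h|\le\eta\}$ has volume at least $c\eta^j$ for small $\eta$.

If the dimension of $a$ is at most $j$, this follows from $|\hat h|\le c|a|$. Otherwise, fix $b$ and $r\in[\delta/2,\delta]$. Each $(j+1)$-dimensional linear subspace cuts $\{|a|=r\}$ in a $j$-sphere. By the Borsuk–Ulam theorem, $\hat h$ has a zero on this sphere. Since $\hat h$ is Lipschitz, $|\hat h|\le\eta$ on a fraction at least $c\eta^j$ of it. Averaging over the subspace, and then integrating over $r$ and $b$, proves the claim.

Thus $\int_{K\le t}\varphi\,dw\ge ct^{j/2}$ for small $t$. It follows that $\int K^{-z}\varphi\,dw=\infty$ for $z>j/2$, so $2\lambda\le j$. The other inequality is Main Theorem 2(1). □

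**Example 1 (A one-sided singularity)** Let the true distribution be $\mathrm{Bin}(2,\frac12)$, and let the model be

$$\sum_{i=1}^Ha_i\,\mathrm{Bin}(2,\tfrac12+b_i),\qquad|b_i|\le\tfrac14,$$

with the uniform prior on the simplex and the cube. The difference $p-q$ is an injective linear function of $m_1=\sum a_ib_i$ and $m_2=\sum a_ib_i^2\ge0$. Thus $S$ lies in a half circle, and $C\le3/4$.

Also, $K$ is comparable to $m_1^2+m_2^2$. Suppose that $K\le\eta^2$ and that $a_1$ is the largest weight. For $i\ge2$, the condition $a_ib_i^2\le c\eta$ confines $(a_i,b_i)$ to a set of area $O(\eta^{1/2})$. Then $|m_1|\le c\eta$ confines $b_1$ to an interval of length $O(\eta)$. Hence $\lambda\ge(H+1)/4$.

For $H\ge3$, maximum likelihood is asymptotically strictly better than Bayes estimation with this prior. Boundedness of the likelihood ratio in the number of components is known for normal mixtures with bounded means [22].

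**Example 2 (Rank one regression)** Let $y=a^{\top}Xb+\text{noise}$, where $a\in\mathbb R^M$ and $b\in\mathbb R^N$ range over unit balls. The noise is standard normal, the true function is zero, and the prior is positive. The random matrix $X$ is centered Gaussian with an arbitrary positive definite covariance $\Sigma$. Then

$$I=(a_ib_j)_{i,j},\qquad 2\lambda=\min\{M,N\}.$$

The spread is the least $j$ for which there is a bilinear map $B:\mathbb R^M\times\mathbb R^N\to\mathbb R^j$ with $B(a,b)\ne0$ whenever $a,b\ne0$. Indeed, such a map is a reduction. Conversely, replacing the coefficients of a shortest reduction by their values at the origin gives a bilinear map. As in the preceding proof, its first $\lfloor\kappa\rfloor$ components already have this property.

Regard $B$ as a linear map on matrices and take $\Sigma=\mathrm{Id}+L^2B^{\top}B$. The estimate leading to (8) applies, so $\inf_\Sigma C=\kappa/2$.

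Since $\kappa\ge\max\{M,N\}$, equality $\kappa=2\lambda$ means that $M=N$ and that $\mathbb R^N$ is a real division algebra. By the theorem of Bott, Milnor and Kervaire [3], we conclude that

$$\inf_\Sigma C=\lambda\quad\Longleftrightarrow\quad M=N\in\{1,2,4,8\}.$$

In all other cases, $C\ge\lambda+\frac12$ for every $\Sigma$.

### 4.2 Redundant units

Let $\alpha(D)$ be the number of ones in the binary expansion of $D$. We use the following result of [5].

**Theorem 2 (Chisholm)** *Let $N$ be a power of two. Suppose that a continuous map $\mathbb R^N\to\mathbb R^j$ sends any $D$ distinct points to linearly independent vectors. Then $j\ge N(D-\alpha(D))+\alpha(D)$.*

**Main Theorem 4 (Cost of redundant units)** *Assume the fundamental conditions. Let $\theta\in\mathbb R^{d_0}$, $a\in\mathbb R^D$ and $b_1,\ldots,b_D\in\mathbb R^N$. Let $w(\theta,a,b)\in W$ be defined and continuous near $(0,0,b^*,\ldots,b^*)$. Suppose that, for each fixed $b$,*

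$$f_{w(\theta,a,b)}=\sum_{l=1}^{d_0}\theta_l\psi_l+\sum_{i=1}^Da_i\,e(b_i)+o(|\theta|+|a|)\quad\text{in }L^2(q), \tag{9}$$

*where $e$ is continuous. Suppose also that $\psi_1,\ldots,\psi_{d_0},e(b_1),\ldots,e(b_D)$ are linearly independent whenever the $b_i$ are distinct and near $b^*$. If $N^*$ is the largest power of two not exceeding $N$, then*

$$2C\ge\kappa\ge d_0+N^*(D-\alpha(D))+\alpha(D).$$

*Proof of Main Theorem 4* Let $h$ be a reduction of length $\kappa$, and let $J=\lceil\kappa\rceil$. Its components are finite combinations of the functions $\langle f_w,\phi\rangle$. Replace the coefficients by their values at $w_0=w(0,0,b^*,\ldots,b^*)$. We obtain a bounded linear map $\Pi:L^2(q)\to\mathbb R^J$ with $\Pi f_w=h+o(\sqrt K)$. Lemma 2 applies to $\Pi f_w$.

Take distinct $b_1,\ldots,b_D$ in a small open ball $\Omega$ about $b^*$. Let $v$ be the linear part of (9). Apply Lemma 2 at $w(t\theta,ta,b)$, divide by $|t|$, and let $t\to0$ from both sides. Using $\|f_w\|\le c\sqrt K$, we find $\|v\|\le c|\Pi v|$. If $\kappa$ is not an integer, we also find $|(\Pi v)_J|\le c|(\Pi v)'|$.

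Thus the map $\Pi^*$ formed by the first $\lfloor\kappa\rfloor$ components of $\Pi$ is injective on the span of the $\psi_l$ and the $e(b_i)$. It follows that

$$\Omega\ni b\ \mapsto\ \Pi^*e(b)\pmod{\Pi^*\psi_1,\ldots,\Pi^*\psi_{d_0}}$$

sends any $D$ distinct points to independent vectors in a space of dimension $\lfloor\kappa\rfloor-d_0$. The ball $\Omega$ contains a homeomorphic copy of $\mathbb R^{N^*}$. Theorem 2 and Main Theorem 2(1) complete the proof. □

**Corollary 2** *Consider regression with standard normal noise by the network*

$$\sum_{i=1}^Ha_i\tanh\big(b_i\cdot(x,1)\big),\qquad b_i\in\mathbb R^N,\qquad d=H(N+1).$$

*Let $N\ge2$ be a power of two, let $x$ have a compactly supported density, and let $W$ and a positive prior satisfy Definition 1. Suppose that the true network has $H-D$ units with nonzero output weights, where $D\ge1$.*

*Assume that an interior point of $W$ consists of these true units together with $D$ units having $a_i=0$ and $b_i=b^*$. Assume also that the affine functions given by $b^*$ and by the true units are nonconstant and distinct up to sign. Then*

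$$2C\ge d-D-(N-1)\alpha(D),\qquad2\lambda\le d-ND .$$

*Proof of Corollary 2* Let $\theta$ be the displacement of the true units, so that $d_0=(H-D)(N+1)$. Expansion (9) holds. The functions $\psi_l$ and $e(b)$ are minus the noise times, respectively, the derivatives of the true network and $\tanh(b\cdot(x,1))$.

Fukumizu [7] proved that the parameter derivatives of such a network are linearly independent when its output weights are nonzero and its affine functions are nonconstant and distinct up to sign. Apply this to the true units together with $b_1,\ldots,b_D$. By analyticity in $x$, the independence holds for every input density. Main Theorem 4 gives the first inequality.

Near the given point, $K\le c(|\theta|^2+|a|^2)$, where $a$ denotes the $D$ redundant output weights. Hence $2\lambda\le d_0+D=d-ND$. □

**Remark 6** These bounds do not depend on the input density or on how small $W$ is. For $N=64$, $H=68$ and $D=64$, we have $d=4420$, and they give

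$$2C\ge4293,\qquad 2\lambda\le324.$$

More generally, as $N$ and $D$ tend to infinity under the conditions of Corollary 2, $2C\ge(1-o(1))d$. To leading order, maximum likelihood pays for every parameter of a redundant unit, whereas Bayes estimation pays for at most one.

## References

[1] A. Akopyan, A. Hubard and R. Karasev. Lower and upper bounds for the waists of different spaces. *Topol. Methods Nonlinear Anal.* 53, 2019.

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.

[3] R. Bott and J. Milnor. On the parallelizability of the spheres. *Bull. Amer. Math. Soc.* 64, 1958; M. Kervaire. Non-parallelizability of the $n$-sphere for $n>7$. *Proc. Natl. Acad. Sci. USA* 44, 1958.

[4] H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25, 1954.

[5] M. E. Chisholm. $k$-regular mappings of $2^n$-dimensional Euclidean space. *Proc. Amer. Math. Soc.* 74, 1979.

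[6] M. Drton. Likelihood ratio tests and singularities. *Ann. Statist.* 37, 2009.

[7] K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9, 1996.

[8] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

[9] F. Götze, Z. Kabluchko and D. Zaporozhets. Grassmann angles and absorption probabilities of Gaussian convex hulls. arXiv preprint, 2019.

[10] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13, 2003.

[11] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.* 28, 2018.

[12] M. B. Li, M. Nica and D. M. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. *NeurIPS*, 2022.

[13] S. Lin. *Algebraic Methods for Evaluating Integrals in Bayesian Statistics.* Ph.D. thesis, University of California, Berkeley, 2011.

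[14] X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* 31, 2003.

[15] J. R. Norris, L. C. G. Rogers and D. Williams. Brownian motions of ellipsoids. *Trans. Amer. Math. Soc.* 294, 1986.

[16] D. G. Northcott and D. Rees. Reductions of ideals in local rings. *Proc. Cambridge Philos. Soc.* 50, 1954.

[17] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 1962.

[18] A. Takemura and S. Kuriki. On the equivalence of the tube and Euler characteristic methods for the distribution of the maximum of Gaussian fields over piecewise smooth domains. *Ann. Appl. Probab.* 12, 2002.

[19] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.

[20] S. Wei, D. Murfet et al. Deep learning is singular, and that's good. arXiv:2010.11560.

[21] S. S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Ann. Math. Statist.* 9, 1938.

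[22] Y. Zhang and S. Volgushev. On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
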